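\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\renewcommand{\hat}{\widehat}
\allowdisplaybreaks

\title{Noise-Adaptive Non-stationary Online Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tracking a drifting linear model should become easier as the noise decreases, yet the known
$n^{1/3}C_n^{2/3}$ bounds for arbitrary inputs scale with the range of the outputs. We give a
forecaster that knows neither the noise level $\sigma$ nor the total variation $C_n$ of the
parameters, and whose cumulative error has drift term
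$O(\sigma^{4/3}n^{1/3}C_n^{2/3}\log n)$, in every dimension and for adaptively chosen inputs.
This improves the main theorem of Raj, Gaillard and Saad and answers their question about the
price of not knowing $\sigma$. The same forecaster adapts to time-varying variances, which enter
through $(\sum_t\sigma_t^4)^{1/3}$, and to noise with only a moment of unknown order
$p\in(1,2]$. For a constant noise level, matching lower bounds determine the minimax error in
all parameters, up to a power of $\log n$. Finally, we carry the noise dependence over to
kernel regression.
\end{abstract}

\section{Introduction}

We study online linear regression when the parameter drifts and the size of the noise is unknown.
In round $t=1,\dots,n$, with $n\ge2$, the learner sees $x_t\in\R^d$, predicts $\hat y_t$, and then
sees $y_t=x_t^\top\theta_t+Z_t$. The pair $(x_t,\theta_t)$ may depend on the past in any way.
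Formally, it is $\cF_{t-1}$-measurable for a filtration $(\cF_t)$, and $Z_t$ is $\cF_t$-measurable
and integrable with $\E_t[Z_t]=0$, where $\E_t=\E[\,\cdot\mid\cF_{t-1}]$. Performance is measured by
the cumulative error
\begin{equation}\label{eq:error}
R_n(\hat y):=\sum_{t=1}^n\E\big[(\hat y_t-\mu_t)^2\big],\qquad \mu_t:=\E_t[y_t]=x_t^\top\theta_t .
\end{equation}
We assume that, almost surely and for all $t$,
\begin{equation}\label{eq:ass}
\sum_{s=2}^n\|\theta_s-\theta_{s-1}\|_1\le C_n,\qquad
\|\theta_t\|_1\le B,\qquad \|x_t\|_2\le X,\qquad |x_t^\top\theta_t|\le M,
\end{equation}
where $0<M\le XB$. The choice $M=XB$ is always valid. The learner is given only $n$, $X$ and $M$.
We write $L=\lceil\log_2n\rceil$ and $[z]_a=\max\{-a,\min\{z,a\}\}$. The letters $c,c'$ denote
positive universal constants that may change from line to line.

\paragraph{Related Works}
For $d=1$, $x_t=1$ and sub-Gaussian noise of known level $\sigma$, Baby and Wang \cite{bw19} showed
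that the optimal drift term is $\sigma^{4/3}n^{1/3}C_n^{2/3}$, up to logarithms. Raj, Gaillard and
Saad \cite[Theorem 2]{rgs} treated general inputs and stated the bound
$\tilde O(d^{1/3}n^{1/3}C_n^{2/3}(X^2\sigma^2B+X^2B^2)^{1/3})$.\footnote{The printed bound grows like
$\sigma^{2/3}$, which conflicts with the lower bound when $\sigma$ is large. Balancing the terms at
the end of its proof gives the drift term $d^{2/3}(XB+\sigma)^{4/3}n^{1/3}(XC_n)^{2/3}$. Neither
expression vanishes with $\sigma$.} They suggested that its weaker dependence on $\sigma$ might be
the cost of adapting to the noise, and left this open. A related scalar method appears in
\cite{bzw}.

Later work bounds the dynamic regret for exp-concave losses, which controls \eqref{eq:error} when
the noise is bounded \cite{bw21,bw22}. In terms of the Euclidean path length $P_n$, the dimension
factor was lowered to $d$ in \cite{zzs}, to $d^{2/3}$ in \cite{wang,wzz}, and to the optimal
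$d^{1/3}$ by Li et al.\ \cite{li}. For the square loss and $|Z_t|\le\sigma$, the drift term of
\cite{li} is of order
\begin{equation}\label{eq:sota}
d^{1/3}(M+\sigma)^{4/3}n^{1/3}(XP_n)^{2/3}L^{4/3},
\end{equation}
where $M$ is $X$ times the Euclidean radius of the parameter set. Heavy tails under drift have been
studied for strongly convex losses \cite{sn}, which excludes arbitrary inputs, and for general
convex losses \cite{agg}, where the rates are at least $\sqrt n$. For stationary linear models,
variance-dependent and heavy-tailed guarantees are given in \cite{zhao,lisun,huang}.

\paragraph{Contributions}
We construct one deterministic forecaster with the following guarantees (Theorem~\ref{thm:main}).
If $\E_t[Z_t^2]\le\sigma^2$, then
\[
R_n(\hat y)\le c\Big(L\,\sigma^{4/3}n^{1/3}(XC_n)^{2/3}+L^2d\sigma^2+L^{5/2}MX(B+C_n)\Big).
\]
The scalar drift term of \cite{bw19} is therefore attainable with arbitrary inputs, unknown $\sigma$
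and finite variance only. If $\E_t[Z_t^2]\le\sigma_t^2$, then, whatever the dimension,
\[
R_n(\hat y)\le c\Big(L^2\big(X(B+C_n)\big)^{2/3}\Big(\sum_t\E\sigma_t^4\Big)^{1/3}
+L^{5/2}MX(B+C_n)\Big).
\]
Both bounds extend to moments of order $p\in(1,2]$, and Theorem~\ref{thm:lower} gives the
corresponding lower bounds. The main step is a pathwise inequality, \eqref{eq:pathwise}, in which
each squared residual is weighted by the forecaster's resolution in that round.

Several ingredients are borrowed. Reducing a dynamic problem to a static one through Haar features
follows \cite{zcp,jo}. The $\ell_1$-like penalty is motivated by Laplace wavelet priors \cite{adh},
and adding a log-determinant to the objective follows the volumetric-barrier method of \cite{jog}.
Sorting rounds by uncertainty goes back to \cite{auer} and is used for unknown variances in
\cite{zhao}. Uncertainty-dependent clipping appears in \cite{lisun,huang}. The aggregation step
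combines second-order exponential weights \cite{win} with an unbalanced prior as in \cite{snl}.

\section{Warm-up: Online Prediction under Unknown Noise}\label{sec:warm}

\subsection{One-Dimensional Intuition}

This subsection is motivation only. Let $d=1$ and $x_t=1$, and cut time into about $C_n/h$ blocks on
which $\theta_t$ moves by at most $h$. If learning a block costs $\tau$, the error is about
$nh^2+\tau C_n/h$, which is $\tau^{2/3}n^{1/3}C_n^{2/3}$ for the best $h$. The statistical cost of a
block is $\tau\approx\sigma^2$. Methods based on exp-concavity pay $\tau\approx(M+\sigma)^2$, because
the predictions that they combine can be $M$ apart.

Put $\tau=\sigma^2$ and $\lambda=\tau/h$. The target becomes $\lambda C_n+n(\sigma^2/\lambda)^2$. We
will obtain a bound of this form from a forecaster that clips its residuals at level $\lambda$ and
selects $h$ anew in every round. It then remains to learn $\lambda$.

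\subsection{Clipping and Meta-Aggregation}

Here we only assume $y_t=\mu_t+Z_t$ with $\mu_t=\E_t[y_t]\in[-M,M]$. All predictions are
$\cF_{t-1}$-measurable and lie in $[-M,M]$, and we write $e_t=\hat y_t-\mu_t$. The noise enters
through two non-increasing functions,
\begin{equation}\label{eq:nu}
\nu_t(\lambda):=\E_t\Big[\min\Big\{\frac{Z_t^2}{\lambda},|Z_t|\Big\}\Big],\qquad
\zeta_t(\tau):=\sup_{0<z\le2M}\Big(\nu_t(\tau/z)^2-\frac{z^2}{288}\Big)_+ .
\end{equation}
A minimum is at most any weighted geometric mean. Together with monotonicity this gives, for
$p\in(1,2]$,
\begin{equation}\label{eq:moment}
\nu_t(\lambda)\le\lambda^{1-p}\,\E_t|Z_t|^p,\qquad \zeta_t(2M\lambda)\le\nu_t(\lambda)^2 .
\end{equation}

\begin{lemma}[Clipped residuals]\label{lem:clip}
Let $\lambda\ge8M$ be $\cF_{t-1}$-measurable and $g=[\hat y_t-y_t]_\lambda$. Then
$|\E_tg-e_t|\le\nu_t(\lambda)$ and $\E_tg^2\le2e_t^2+2\lambda\nu_t(\lambda)$.
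\end{lemma}
\begin{proof}
Since $|e_t|\le\lambda/2$, we have
$|g-(e_t-Z_t)|\le(|Z_t|-\lambda/2)_+\le\min\{Z_t^2/\lambda,|Z_t|\}$. This gives the first claim. The
second follows from $|g|\le|e_t|+\min\{|Z_t|,\lambda\}$ and
$\min\{Z_t^2,\lambda^2\}\le\lambda\min\{Z_t^2/\lambda,|Z_t|\}$.
\end{proof}

\begin{algorithm}[ht]
\caption{Clipped exponential weights}\label{alg:agg}
\textbf{Input:} experts $\cA_i$ with predictions $\hat y_t(i)$, a prior $\pi$, a level
$\tau\ge16M^2$. Set $\eta=1/(10\tau)$.\\
For $t=1,\dots,n$:
\begin{enumerate}[nosep]
\item Predict $\hat y_t=\sum_i\pi_t(i)\hat y_t(i)$, where
$\pi_t(i)\propto\pi(i)\exp(\eta\sum_{s<t}\xi_s(i))$.
\item Observe $y_t$. With $\delta_i=\hat y_t(i)-\hat y_t$, set
$\xi_t(i)=\delta_i\,[y_t-\hat y_t]_{\tau/|\delta_i|}-\delta_i^2/4$, or $0$ if $\delta_i=0$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:agg}
For every expert $i$, Algorithm~\ref{alg:agg} satisfies
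\[
R_n(\hat y)\le R_n(\cA_i)+20\tau\log\frac1{\pi(i)}+36\sum_t\E\zeta_t(\tau).
\]
\end{lemma}
\begin{proof}
Fix $t$ and $i$ with $\delta=\delta_i\ne0$, and write $\xi=\xi_t(i)$ and $\nu=\nu_t(\tau/|\delta|)$.
As $|\delta|\le2M$, Lemma~\ref{lem:clip} applies and gives
\[
|\E_t\xi+\delta e_t+\delta^2/4|\le|\delta|\nu,\qquad
\E_t\xi^2\le4\delta^2e_t^2+4\tau|\delta|\nu+\delta^4/8\le17M^2\delta^2+4\tau|\delta|\nu .
\]
Using $2|\delta|\nu\le\delta^2/16+16\nu^2$ in the first line below, and
$|\delta|\nu\le\delta^2/8+2\nu^2$ in the second,
\begin{align*}
\E_t[\xi+\eta\xi^2]&\le-\delta e_t-\delta^2/8+2|\delta|\nu\le-\delta e_t+16\zeta_t(\tau),\\
\E_t\xi&\ge-\delta e_t-\delta^2/4-|\delta|\nu
\ge\tfrac12\big(e_t^2-(e_t+\delta)^2\big)-2\zeta_t(\tau).
\end{align*}
The resulting bounds also hold when $\delta=0$. Let
$\Phi_t=\eta^{-1}\log\sum_i\pi(i)\exp(\eta\sum_{s\le t}\xi_s(i))$. Since $|\eta\xi_t(i)|\le1$ and
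$e^z\le1+z+z^2$ on $[-1,1]$,
\[
\Phi_t-\Phi_{t-1}\le\sum_i\pi_t(i)\big(\xi_t(i)+\eta\xi_t(i)^2\big).
\]
Because $\sum_i\pi_t(i)\delta_i=0$, we get $\E\Phi_n\le16\sum_t\E\zeta_t(\tau)$. On the other hand,
$\Phi_n\ge\sum_t\xi_t(i)-\eta^{-1}\log(1/\pi(i))$. The lower bound on $\E_t\xi$ finishes the proof,
since $e_t+\delta_i=\hat y_t(i)-\mu_t$.
\end{proof}

\paragraph{A cascade that learns the clipping level}
The right $\tau$ depends on the noise, so we chain several copies of Algorithm~\ref{alg:agg}. Take $N$
subroutines and let $\tau_k=16\cdot2^kM^2$ for $k=0,\dots,L$. Stage $k$ runs at level $\tau_k$. It puts
prior mass $1-2^{-k-1}$ on the output of stage $k-1$ and mass $2^{-k-1}/N$ on each subroutine. Stage
$-1$ predicts zero, and the \emph{cascade} outputs the prediction of stage $L$.

Apply Lemma~\ref{lem:agg} at stage $k$ to a subroutine $\cA$, and at every later stage to its
predecessor. Since $-\log(1-2^{-j-1})\le2^{-j}$ and $\zeta_t$ is non-increasing, we obtain, for all
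$k$ and $\cA$,
\begin{equation}\label{eq:cascade}
R_n(\hat y)\le R_n(\cA)+20\tau_k\log(2^{k+1}N)+320LM^2+36(L+1)\sum_t\E\zeta_t(\tau_k).
\end{equation}

\section{Non-Stationary Online Regression}

To cover kernels as well, we allow the linear model to be inexact. Let $y_t=\mu_t+Z_t$ with
$\mu_t=\E_t[y_t]\in[-M,M]$, let $(x_t,\theta_t)$ be $\cF_{t-1}$-measurable and satisfy \eqref{eq:ass},
and put
\[
\mathcal E_n:=\sum_t\E\big[(x_t^\top\theta_t-\mu_t)^2\big].
\]
In the model of the introduction, $\mathcal E_n=0$. The proofs for this section are in the appendix.

\subsection{Non-stationary Linear Regression}

\paragraph{A static representation}
For a dyadic interval $I\subseteq\{1,\dots,2^L\}$ of length at least $2$, let $\chi_I$ equal $1$ on its
left half, $-1$ on its right half and $0$ elsewhere. For $\rho\ge1$ define
\[
\phi_t^\rho:=\Big(\frac{\rho\,x_t}{X},\ \Big(\frac{\chi_I(t)\,x_t}{X\sqrt L}\Big)_I\Big)\in\R^{d2^L}.
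\]
The first block has Euclidean norm at most $\rho$. The second has norm at most $1$, because $t$ lies
in exactly $L$ of the intervals.

\begin{lemma}\label{lem:haar}
Under \eqref{eq:ass} there is a vector $w^\rho$, depending on $\theta_{1:n}$, such that
$(\phi_t^\rho)^\top w^\rho=x_t^\top\theta_t$ for all $t$ and $\|w^\rho\|_1\le XB/\rho+L^{3/2}XC_n$.
\end{lemma}

\paragraph{A convex potential}
Let $r(z)=z\arctan z-\frac12\log(1+z^2)$ and $D(v)=\operatorname{diag}(1+v_i^2)$. A \emph{state}
consists of a matrix $A\succeq0$ and a quadratic function $Q$ with Hessian $A$. Its potential is
\[
F(v):=Q(v)+\sum_ir(v_i)+\tfrac14\log\det\big(I+AD(v)\big).
\]
If $\bar v$ minimizes $F$, the \emph{width} of the state in direction $\phi$ is
$s=(\phi^\top(A+D(\bar v)^{-1})^{-1}\phi)^{1/2}$. The next lemma says that a linear update is cheap
when the width is small, and that added curvature raises the minimum when the width is large.

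\begin{lemma}\label{lem:pot}
The potential is strictly convex, and
\begin{equation}\label{eq:upper}
F(v)\le Q(v)+\tfrac\pi2\|v\|_1+\tfrac14\log\det(I+A).
\end{equation}
Suppose that $F$ has a minimizer $\bar v$. After either update below, the new potential $F^+$ also has
a minimizer.
\begin{enumerate}[label=(\roman*),nosep]
\item \emph{Tilt.} If $s\le5$ and $|\gamma|\le1/200$, adding $\gamma\phi^\top(v-\bar v)$ to $Q$ gives
$\min F^+\ge\min F-100\gamma^2$.
\item \emph{Squeeze.} If $s>5$, $0<\alpha\le1/36$ and $a\in\R$, adding $\frac\alpha2(\phi^\top v-a)^2$
to $Q$ and $\alpha\phi\phi^\top$ to $A$ gives $\min F^+\ge\min F+\alpha$.
\end{enumerate}
\end{lemma}

\paragraph{The subroutine}
Let $h_j=2^{2-j}M$ for $j\ge0$. Algorithm~\ref{alg:layer} keeps one state, called a layer, for each
resolution $h_1,\dots,h_J$. It predicts with the finest layer of small width and squeezes the next one.

\begin{algorithm}[ht]
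\caption{Layered forecaster}\label{alg:layer}
\textbf{Input:} $J\in\{1,\dots,L\}$, and $\lambda_j\ge8M$, $\rho_j\ge1$ for $j=1,\dots,J$.
Each layer starts at $A=0$, $Q=0$.\\
For $t=1,\dots,n$, with layer $j$ using the direction $\phi=\phi_t^{\rho_j}$:
\begin{enumerate}[nosep]
\item Let $j_t$ be the largest $j$ whose width is at most $5$, or $j_t=0$ if there is none.
\item If $j_t=0$, predict $\hat y_t=0$. Otherwise let $j=j_t$, let $\bar v$ be the minimizer of layer
$j$, and predict $\hat y_t=[\tilde y_t]_M$, where $\tilde y_t=h_j\phi^\top\bar v$. Observe $y_t$.
\item If $j=j_t\ge1$, set $g_t=[\hat y_t-y_t]_{\lambda_j}$ and
$\tilde g_t=g_t\mathbf 1\{g_t(\tilde y_t-\hat y_t)\ge0\}$. Tilt layer $j$ with
$\gamma=\tilde g_t/(200\lambda_j)$.
\item If $j=j_t+1\le J$, squeeze layer $j$ with $\alpha=\alpha_j:=h_j/(400\lambda_j)$ and
$a=\hat y_t/h_j$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:layer}
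Let
\[
K_j:=100\pi\lambda_j\Big(\frac{XB}{\rho_j}+L^{3/2}XC_n\Big)
+50\lambda_jh_j\,d\log(1+n\rho_j^2)\,\mathbf 1\{\rho_j>1\}.
\]
Algorithm~\ref{alg:layer} satisfies
\[
R_n(\hat y)\le4\sum_{j=1}^JK_j+\frac{nh_J^2}4+2\mathcal E_n
+36\sum_t\E\max_{1\le j\le J}\Big(\nu_t(\lambda_j)^2-\frac{h_j^2}{288}\Big)_+ .
\]
\end{lemma}

\paragraph{The final forecaster}
We run the cascade over the following $N=O(L^2)$ instances of Algorithm~\ref{alg:layer}.
\begin{enumerate}[label=(\alph*),nosep]
\item For each $\lambda\in\{8\cdot2^kM:0\le k\le L\}$, take $J=L$, $\lambda_j=\lambda$ and $\rho_j=1$.
\item For each $\tau\in\{2^kM^2:-L\le k\le L\}$ and $1\le J\le L$, take
$\lambda_j=\max\{8M,\tau/h_j\}$, with $\rho_j=n^2$ if $\lambda_j>8M$ and $\rho_j=1$ otherwise.
\end{enumerate}
Its first guarantee needs no moment of the noise beyond the first.

\begin{theorem}\label{thm:oracle}
For all $\lambda\ge M$ and all $\tau,h>0$, the final forecaster satisfies
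\begin{align}
R_n(\hat y)&\le2\mathcal E_n+c\Big(L^{5/2}\lambda X(B+C_n)+L\sum_t\E[\nu_t(\lambda)^2]\Big),
\label{eq:a}\\
R_n(\hat y)&\le2\mathcal E_n+c\Big(L^{5/2}MX(B+C_n)+L^{3/2}\frac{\tau XC_n}{h}+nh^2+L^2d\tau
+L\sum_t\E\zeta_t(\tau)\Big).\label{eq:b}
\end{align}
\end{theorem}

For $p\in(1,2]$, noise levels $\sigma_t$ and $\Gamma\ge0$, define
\[
\Psi_p(\Gamma):=\Gamma^{\frac{2p-2}{2p-1}}\Big(\sum_{t=1}^n\E[\sigma_t^{2p}]\Big)^{\frac1{2p-1}}.
\]
When $\sigma_t=\sigma$ for all $t$, we have $\Psi_2(\Gamma)=\sigma^{4/3}n^{1/3}\Gamma^{2/3}$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $y_t=x_t^\top\theta_t+Z_t$ and assume \eqref{eq:ass}. Suppose that $\E_t|Z_t|^p\le\sigma_t^p$ for
some $p\in(1,2]$ and some $\cF_{t-1}$-measurable $\sigma_t$. The final forecaster, which is tuned with
$n$, $X$ and $M$ only, satisfies
\begin{equation}\label{eq:main1}
R_n(\hat y)\le cL^2\,\Psi_p\big(X(B+C_n)\big)+cL^{5/2}MX(B+C_n).
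\end{equation}
If all $\sigma_t$ equal a constant $\sigma$, it also satisfies
\begin{equation}\label{eq:main2}
R_n(\hat y)\le cL^2\,\Psi_p(XC_n)+cL^2\sigma^2d^{2-2/p}n^{2/p-1}+cL^{5/2}MX(B+C_n).
\end{equation}
For $p=2$, the first term of \eqref{eq:main2} can be replaced by
$cL\,\sigma^{4/3}n^{1/3}(XC_n)^{2/3}$.
\end{theorem}

\paragraph{Discussion:}
The signal range $M$ appears only in a term that, for fixed $C_n$, is polylogarithmic in $n$. For
example, take $X=B=C_n=1$ and noise of standard deviation $n^{-1/4}$. The bounds of \cite{rgs,li} are
then of order at least $n^{1/3}$, while \eqref{eq:main1} is $O(\log^{5/2}n)$ for every $d$.

To compare with \eqref{eq:sota} in its own geometry, suppose that $\|\theta_t\|_2\le B_2$ and that the
Euclidean path length is $P_n$. Then \eqref{eq:ass} holds with $B=\sqrt dB_2$, $C_n=\sqrt dP_n$ and
$M=XB_2$. For $p=2$ the error is at most
\[
c\Big(d^{1/3}\sigma^{4/3}n^{1/3}(XP_n)^{2/3}L+d\sigma^2L^2+\sqrt d\,X^2B_2(B_2+P_n)L^{5/2}\Big).
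\]
In the drift term, $\sigma$ replaces $M+\sigma$ and $L$ replaces $L^{4/3}$, and the noise need not be
bounded.

The results of \cite{li} remain stronger in other respects. They cover adversarial exp-concave losses
with a proper and much faster learner. Our guarantee concerns the statistical criterion
\eqref{eq:error}. Each round requires $O(L^2)$ smooth unconstrained convex minimizations in dimension
less than $2nd$, which we take to be exact.

\paragraph{On Lower Bound:}
Fix $p\in(1,2]$, deterministic $\sigma_1,\dots,\sigma_n$, and $M=XB$. Let $R_n^*$ be the minimax value
of \eqref{eq:error} under the assumptions of Theorem~\ref{thm:main}, for learners that know all these
parameters.

\begin{theorem}\label{thm:lower}
If $\sigma_t=\sigma$ for all $t$, then $c'\mathcal R\le R_n^*\le cL^{5/2}\mathcal R$, where
\[
\mathcal R:=\min\Big\{nM^2,\ MX(B+C_n)+\Psi_p(XC_n)
+\min\big\{\Psi_p(XB),\,\sigma^2d^{2-2/p}n^{2/p-1}\big\}\Big\},
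\]
and the final forecaster attains the upper bound. For any nonzero sequence $(\sigma_t)$, with
$n_\sigma=\sum_t\sigma_t^{2p}/\max_t\sigma_t^{2p}$,
\[
R_n^*\ge c'\min\{nM^2,MX(B+C_n)\}+\frac{c'}{L}\min\{n_\sigma M^2,\Psi_p(XC_n)\}.
\]
For $p=2$, the lower bounds hold already for independent noise $Z_t\sim\mathcal N(0,\sigma_t^2)$.
\end{theorem}

Thus not knowing $\sigma$, $p$ and $C_n$ costs at most a power of $\log n$. This answers the question
of \cite{rgs}; we do not determine the exact power. Moreover, when $C_n\ge B$, the forecaster is
optimal up to logarithms for each individual sequence $(\sigma_t)$ with
$\Psi_p(XC_n)\le n_\sigma M^2$.

Contrary to the remark on lower bounds in \cite{rgs}, the drift term needs no factor of $d$ when
variation is measured in $\ell_1$. Independent coordinates have to share both the rounds and the
variation, and $d\,(n/d)^{1/3}(C_n/d)^{2/3}=n^{1/3}C_n^{2/3}$.

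\subsection{Non-stationary Kernel Regression}

Since \eqref{eq:main1} does not involve $d$, it extends to sufficiently smooth kernels. Let $\cH$ be an
RKHS with a known orthonormal basis $(\psi_i)_{i\ge1}$. Suppose that $\sup_z|\psi_i(z)|\le a_i$ for a
known positive non-increasing sequence with $\kappa:=\sum_ia_i<\infty$. The learner sees $z_t$,
predicts, and then sees $y_t=f_t(z_t)+Z_t$, where $(z_t,f_t)$ is $\cF_{t-1}$-measurable.

\begin{corollary}\label{cor:kernel}
Assume $\|f_t\|_\cH\le B$, $\sum_{t\ge2}\|f_t-f_{t-1}\|_\cH\le C_n$, and noise as in
Theorem~\ref{thm:main}. Run the final forecaster on $x_t=(\psi_i(z_t)/\sqrt{a_i})_{i\le n}$ with
$X=\sqrt\kappa$ and $M=\kappa B$. Then
\[
R_n(\hat y)\le cL^2\,\Psi_p\big(\kappa(B+C_n)\big)+cL^{5/2}\kappa^2B(B+C_n).
\]
\end{corollary}

\paragraph{Discussion:}
The assumption holds for Mercer kernels with uniformly bounded eigenfunctions and eigenvalues
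$O(i^{-1/\beta})$, $\beta<1/2$. It is stronger than the capacity condition used in
\cite[Theorem 4]{rgs}. That theorem has a term of order $n^{(2\beta+1)/(2\beta+3)}$ even without noise.
Here, under finite variance, the only term polynomial in $n$ is of order
$\sigma^{4/3}n^{1/3}(B+C_n)^{2/3}$.

\begin{thebibliography}{99}\small
\bibitem{adh} S. Agapiou, M. Dashti, T. Helin. Rates of contraction of posterior distributions based on
$p$-exponential priors. \emph{Bernoulli}, 2021.
\bibitem{agg} V. Aggarwal. Parameter-free dynamic regret under heavy-tailed noise. arXiv:2607.27073, 2026.
\bibitem{auer} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 2002.
\bibitem{bw19} D. Baby, Y.-X. Wang. Online forecasting of total-variation-bounded sequences.
\emph{NeurIPS}, 2019.
\bibitem{bw21} D. Baby, Y.-X. Wang. Optimal dynamic regret in exp-concave online learning.
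\emph{COLT}, 2021.
\bibitem{bw22} D. Baby, Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex
losses and beyond. \emph{AISTATS}, 2022.
\bibitem{bzw} D. Baby, X. Zhao, Y.-X. Wang. An optimal reduction of TV-denoising to adaptive online
learning. \emph{AISTATS}, 2021.
\bibitem{bcl} S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. \emph{IEEE Trans. Inform.
Theory}, 2013.
\bibitem{cut} A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning.
\emph{ICML}, 2020.
\bibitem{huang} J. Huang, H. Zhong, L. Wang, L. F. Yang. Tackling heavy-tailed rewards in reinforcement
learning with function approximation. arXiv:2306.06836, 2023.
\bibitem{jo} A. Jacobsen, F. Orabona. An equivalence between static and dynamic regret minimization.
arXiv:2406.01577, 2024.
\bibitem{jog} R. J\'ez\'equel, D. M. Ostrovskii, P. Gaillard. Efficient and near-optimal online portfolio
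selection. arXiv:2209.13932, 2022.
\bibitem{lisun} X. Li, Q. Sun. Variance-aware robust reinforcement learning with linear function
approximation under heavy-tailed rewards. arXiv:2303.05606, 2023.
\bibitem{li} Y. Li, W. Wu, H. Zhang, Q. Wang, C. Zhang, C. Zheng, C. Fang, H. Li, Z. Lin.
Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.
\bibitem{rgs} A. Raj, P. Gaillard, C. Saad. Non-stationary online regression. arXiv:2011.06957, 2020.
\bibitem{snl} A. Sani, G. Neu, A. Lazaric. Exploiting easy data in online optimization.
\emph{NeurIPS}, 2014.
\bibitem{sn} A. Sankararaman, B. Narayanaswamy. Online robust non-stationary estimation.
\emph{NeurIPS}, 2023.
\bibitem{wang} Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, L. Zhang. From switching to dynamic regret:
a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
\bibitem{wzz} Y.-H. Wang, P. Zhao, Z.-H. Zhou. On the relation between interval regret and dynamic
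regret. arXiv:2609.34423, 2026.
\bibitem{win} O. Wintenberger. Optimal learning with Bernstein online aggregation. \emph{Machine
Learning}, 2017.
\bibitem{zzs} Y.-J. Zhang, P. Zhao, M. Sugiyama. Non-stationary online learning for curved losses:
improved dynamic regret via mixability. \emph{ICML}, 2025.
\bibitem{zcp} Z. Zhang, A. Cutkosky, I. Paschalidis. Unconstrained dynamic regret via sparse coding.
\emph{NeurIPS}, 2023.
\bibitem{zhao} H. Zhao, J. He, D. Zhou, T. Zhang, Q. Gu. Variance-dependent regret bounds for linear
bandits and reinforcement learning: adaptivity and computational efficiency. arXiv:2302.10371, 2023.
\end{thebibliography}

\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Non-Stationary Online Linear Regression}

\subsection{The static representation: proof of Lemma~\ref{lem:haar}}

Set $\theta_t=\theta_n$ for $n<t\le2^L$. The Haar expansion reads
$\theta_t=\bar\theta+\sum_I\chi_I(t)w_I$. Here $\bar\theta$ is the average of the sequence, so
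$\|\bar\theta\|_1\le B$. The vector $w_I$ is half the difference between the averages over the two
halves of $I$, so $\|w_I\|_1$ is at most the variation of $\theta$ inside $I$. Intervals of equal
length are disjoint and there are $L$ lengths. Hence $\sum_I\|w_I\|_1\le LC_n$, and
$w^\rho=(X\bar\theta/\rho,(X\sqrt L\,w_I)_I)$ has both properties. \qed

\subsection{The potential: proof of Lemma~\ref{lem:pot}}

\emph{Convexity and the upper bound.} Expanding in principal minors,
\begin{equation}\label{eq:minors}
\det(I+AD(v))=\sum_U\det(A_U)\prod_{i\in U}(1+v_i^2),
\end{equation}
where $U$ ranges over the sets of coordinates, $\det A_U\ge0$ and $\det A_\emptyset=1$. Therefore
\[
F(v)-Q(v)-\frac12\sum_ir(v_i)
=\frac14\log\sum_U\det(A_U)\exp\Big(2\sum_{i\in U}v_i\arctan v_i+2\sum_{i\notin U}r(v_i)\Big).
\]
We have $r''(z)=1/(1+z^2)$ and $(z\arctan z)''=2/(1+z^2)^2$. The right side is thus a log-sum-exp of
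convex functions, and so it is convex. It follows that
\begin{equation}\label{eq:hess}
\nabla^2F(v)\succeq A+\tfrac12D(v)^{-1}\succ0 .
\end{equation}
By \eqref{eq:minors}, $\det(I+AD(v))\le\det(I+A)\prod_i(1+v_i^2)$. Since
$r(z)+\frac14\log(1+z^2)\le z\arctan z\le\frac\pi2|z|$, this proves \eqref{eq:upper}.

\emph{Growth around the minimizer.} Let $H=A+D(\bar v)^{-1}$ and
$\omega=((v-\bar v)^\top H(v-\bar v))^{1/2}$. If $\omega\le\frac12$, then
$|v_i-\bar v_i|\le\frac12(1+\bar v_i^2)^{1/2}$ for all $i$. As $z\mapsto(1+z^2)^{1/2}$ is $1$-Lipschitz,
\begin{equation}\label{eq:stable}
\tfrac14D(\bar v)\preceq D(v)\preceq\tfrac94D(\bar v)\qquad\text{if }\omega\le\tfrac12 .
\end{equation}
By \eqref{eq:hess}, $\nabla^2F\succeq\frac29H$ on this ellipsoid. Taylor's formula inside it, and
convexity along rays outside it, give
\begin{equation}\label{eq:growth}
F(v)-F(\bar v)\ge
\begin{cases}\omega^2/9,&\omega\le1/2,\\ \omega/18,&\omega\ge1/2.\end{cases}
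\end{equation}

\emph{Tilt.} The added term has absolute value at most $|\gamma|s\omega\le5|\gamma|\omega\le\omega/40$.
By \eqref{eq:growth}, $F^+$ is coercive, and $F^+(v)\ge F(\bar v)$ when $\omega\ge\frac12$. When
$\omega\le\frac12$,
\[
F^+(v)-F(\bar v)\ge\omega^2/9-5|\gamma|\omega\ge-\tfrac{225}4\gamma^2\ge-100\gamma^2 .
\]

\emph{Squeeze.} The term added to $Q$ is nonnegative. The matrix determinant lemma therefore gives
\[
F^+(v)\ge F(v)+\tfrac14\log\big(1+\alpha\,\phi^\top(A+D(v)^{-1})^{-1}\phi\big)\ge F(v),
\]
and $F^+$ is coercive. When $\omega\ge\frac12$, \eqref{eq:growth} gives
$F^+(v)-F(\bar v)\ge\frac1{36}\ge\alpha$. When $\omega\le\frac12$, \eqref{eq:stable} gives
$A+D(v)^{-1}\preceq4H$, so
\[
F^+(v)-F(\bar v)\ge\tfrac14\log(1+25\alpha/4)\ge\frac{25\alpha}{16+100\alpha}\ge\alpha .
\]
Here we used $\log(1+z)\ge z/(1+z)$ and $\alpha\le1/36$. \qed

\subsection{Error of the subroutine: proof of Lemma~\ref{lem:layer}}

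The initial potential has minimum $0$ at $v=0$. Every update satisfies the hypotheses of
Lemma~\ref{lem:pot}: we have $|\gamma|\le1/200$ and $\alpha_j\le1/1600$, and layer $j_t+1$ has width
above $5$ by the choice of $j_t$. The algorithm is therefore well defined.

Put $u_t=x_t^\top\theta_t\in[-M,M]$ and $\Delta_t=\hat y_t-u_t$. When $j_t\ge1$,
\begin{equation}\label{eq:proj}
g_t\Delta_t\le\tilde g_t(\tilde y_t-u_t).
\end{equation}
This is the scalar case of the constraint reduction of \cite{cut}. It is immediate if
$g_t(\tilde y_t-\hat y_t)\ge0$. Otherwise $\hat y_t=\pm M$ and $g_t$ has the opposite sign, so the left
side is at most $0$ and the right side is $0$.

\emph{Step 1: one layer.} Fix a realization and a layer $j$. Let $(A,Q)$ be its final state, $F$ its
final potential, and $N_j$ its number of squeezes. By Lemma~\ref{lem:pot},
\begin{equation}\label{eq:minlow}
\min F\ge\alpha_jN_j-100\sum_{t:j_t=j}\frac{g_t^2}{(200\lambda_j)^2}.
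\end{equation}
Let $v^*=w^{\rho_j}/h_j$ and $T_j=200\lambda_jh_j$, so that $T_j\alpha_j=h_j^2/2$. By
Lemma~\ref{lem:haar} and the definition of the updates,
\[
T_jQ(v^*)=\sum_{t:j_t=j}\tilde g_t(u_t-\tilde y_t)+\frac14\sum_{t:j_t=j-1}\Delta_t^2 .
\]
Next,
\[
\log\det(I+A)\le2\alpha_jN_j+d\log(1+n\rho_j^2)\,\mathbf 1\{\rho_j>1\}.
\]
For $\rho_j=1$ this follows from $\log\det(I+A)\le\operatorname{tr}A$ and $\|\phi_t^1\|_2^2\le2$. For
$\rho_j>1$ use Fischer's inequality: the determinant of a positive definite matrix is at most the
product of the determinants of its two diagonal blocks. The first block of $A$ is $d\times d$ with norm
at most $n\rho_j^2$, and the second has trace at most $\alpha_jN_j$.

Now bound $\min F\le F(v^*)$ by \eqref{eq:upper}, compare with \eqref{eq:minlow}, multiply by $T_j$ and
use \eqref{eq:proj}. The log-determinant uses up half of the gain $\alpha_jN_j$, and we are left with
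\[
\sum_{t:j_t=j}\Big(g_t\Delta_t-\frac{h_jg_t^2}{2\lambda_j}\Big)
+\sum_{t:j_t=j-1}\Big(\frac{h_j^2}4-\frac{\Delta_t^2}4\Big)\le K_j .
\]

\emph{Step 2: all layers.} Sum over $j$ and use $h_{j+1}=h_j/2$. Rounds with $j_t=J$ have no squeeze;
for each of them we add the inequality $h_J^2/16-\Delta_t^2/4\le h_J^2/16$. On every realization,
\begin{equation}\label{eq:pathwise}
\sum_{t=1}^n\Xi_t\le\sum_{j=1}^JK_j+\frac{nh_J^2}{16},\qquad
\Xi_t:=\Big(g_t\Delta_t-\frac{h_{j_t}g_t^2}{2\lambda_{j_t}}\Big)
+\frac{h_{j_t}^2}{16}-\frac{\Delta_t^2}4,
\end{equation}
where the term in parentheses is read as $0$ if $j_t=0$. The vector $v^*$ depends on the whole
trajectory, but it no longer appears in \eqref{eq:pathwise}.

\emph{Step 3: expectations.} The quantities $j_t$, $e_t$ and $\Delta_t$ are $\cF_{t-1}$-measurable. If
$j_t=0$, then $\hat y_t=0$ and $\Xi_t=M^2-u_t^2/4\ge e_t^2/4$. Otherwise write $h=h_{j_t}$,
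$\lambda=\lambda_{j_t}$ and $\nu=\nu_t(\lambda)$. Lemma~\ref{lem:clip} and $h/\lambda\le1/4$ give
\[
\E_t\Xi_t\ge e_t\Delta_t-\nu|\Delta_t|-\frac{e_t^2}4-h\nu+\frac{h^2}{16}-\frac{\Delta_t^2}4 .
\]
Substitute $2e_t\Delta_t=e_t^2+\Delta_t^2-(u_t-\mu_t)^2$, and use $\nu|\Delta_t|\le\Delta_t^2/4+\nu^2$
and $h\nu\le h^2/32+8\nu^2$. This yields
\[
\E_t\Xi_t\ge\frac{e_t^2}4-\frac{(u_t-\mu_t)^2}2-9\Big(\nu^2-\frac{h^2}{288}\Big).
\]
Taking expectations in \eqref{eq:pathwise} and multiplying by $4$ proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

We use three simple facts: $R_n(\hat y)\le4nM^2$, $nh_L^2\le16M^2\le16MXB$, and
$\log(2^{k+1}N)\le cL$ for $k\le L$.

\emph{Proof of \eqref{eq:a}.} If $\lambda>nM$, the claim follows from $R_n(\hat y)\le4nM^2$. Otherwise
let $k\ge0$ be minimal with $\lambda':=8\cdot2^kM\ge\lambda$. Then $k\le L$ and $\lambda'\le8\lambda$.
By Lemma~\ref{lem:layer}, the instance of type (a) with parameter $\lambda'$ has error at most
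\[
2\mathcal E_n+cL^{5/2}\lambda X(B+C_n)+36\sum_t\E[\nu_t(\lambda)^2].
\]
Apply \eqref{eq:cascade} with this $k$. We have $\tau_k=2M\lambda'\le16\lambda XB$, and
$\zeta_t(\tau_k)\le\nu_t(\lambda)^2$ by \eqref{eq:moment}. This gives \eqref{eq:a}.

\emph{Proof of \eqref{eq:b}.} We may assume $h\le M$ and $\tau\le nM^2$, since otherwise
$R_n(\hat y)\le4nM^2$ suffices. Let $J\le L$ be maximal with $h_J\ge h$. Then $J\ge1$ and
$nh_J^2\le4nh^2+16M^2$. Let $\tau'$ be the smallest value in the grid of (b) with $\tau'\ge\tau$, and
consider the instance $(\tau',J)$.

If $\tau'>2\tau$, then $\tau'=2^{-L}M^2$ and $\tau'/h_j\le M/4$, so every layer has $\lambda_j=8M$ and
$\rho_j=1$. Consequently, in all cases,
\[
\sum_{j\le J}\lambda_j\le8ML+\frac{4\tau}h,\qquad
\lambda_jh_j\le2\tau\quad\text{whenever }\rho_j>1 .
\]
Also $\tau'/h_j\le4^LM/4\le n^2M$, so $\lambda_j/\rho_j\le8M$ for all $j$. Hence
\[
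\sum_{j\le J}K_j\le c\Big(LMXB+L^{3/2}XC_n\Big(ML+\frac\tau h\Big)+L^2d\tau\Big).
\]
Since $\lambda_j\ge\tau/h_j$ and $h_j\le2M$, the maximum in Lemma~\ref{lem:layer} is at most
$\zeta_t(\tau)$. Finally, apply \eqref{eq:cascade} with the smallest $k$ such that $\tau_k\ge\tau$. It
satisfies $\tau_k\le16M^2+2\tau$ and $\zeta_t(\tau_k)\le\zeta_t(\tau)$, which gives \eqref{eq:b}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $S=\sum_t\E[\sigma_t^{2p}]$, which we may assume finite, and $G=L^{5/2}X(B+C_n)$. By \eqref{eq:a}
and \eqref{eq:moment}, $R_n(\hat y)\le c(\lambda G+LS\lambda^{2-2p})$ for all $\lambda\ge M$. The choice
$\lambda=\max\{M,(LS/G)^{1/(2p-1)}\}$ gives
\[
R_n(\hat y)\le cMG+cL^{\frac{5p-4}{2p-1}}\,\Psi_p\big(X(B+C_n)\big).
\]
The exponent of $L$ is at most $2$, so \eqref{eq:main1} follows.

Now let $\sigma_t=\sigma$. The case $\sigma=0$ is covered by \eqref{eq:main1}, so assume $\sigma>0$. Put
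$\varepsilon(q)=\sigma(q/n)^{1-1/p}$ for $q\ge0$, and let $q_\Gamma$ solve $q\,\varepsilon(q)=\Gamma$.
Then $q_\Gamma/n=(\Gamma/(n\sigma))^{p/(2p-1)}$, and
\begin{equation}\label{eq:eps}
n\,\varepsilon(q_\Gamma)^2=\Gamma^{\frac{2p-2}{2p-1}}(n\sigma^{2p})^{\frac1{2p-1}},\qquad
n\,\varepsilon(d)^2=\sigma^2d^{2-2/p}n^{2/p-1}.
\end{equation}
Take $q=\max\{d,q_{XC_n}\}$, $h=\varepsilon(q)$ and $\tau=17nh^2/q$. Then
$\sigma^p=h^{2-p}(\tau/17)^{p-1}$, so \eqref{eq:moment} gives
\[
\nu_t(\tau/z)\le h^{2-p}(z/17)^{p-1}\le\max\{h,z/17\}\qquad\text{for all }z>0.
\]
As $17^2>288$, we get $\zeta_t(\tau)\le h^2$. Moreover $XC_n\le qh$ and $d\le q$, so both $\tau XC_n/h$
and $d\tau$ are at most $17nh^2$. Thus \eqref{eq:b} gives $R_n(\hat y)\le cMG+cL^2nh^2$, and
\eqref{eq:eps} turns this into \eqref{eq:main2}.

For $p=2$, take $\tau=17\sigma^2$. Then $\nu_t(\tau/z)\le z/17$, so $\zeta_t(\tau)=0$. Use \eqref{eq:b}
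with $h=(L^{3/2}\sigma^2XC_n/n)^{1/3}$, or let $h\to0$ if $C_n=0$. The two terms that involve $h$ are
then at most $cL\,\sigma^{4/3}n^{1/3}(XC_n)^{2/3}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The upper bound follows from \eqref{eq:main1}, \eqref{eq:main2}, the subadditivity of $\Psi_p$ and
$R_n(\hat y)\le4nM^2$. For the lower bounds we hide independent signs in blocks of rounds, using the
rare-spike noise familiar from \cite{bcl}.

\emph{Step 1: the construction.} Let $0<h\le M$. Take $m$ successive groups of $k$ rounds each, which
need not be contiguous. Assume that either $k=1$, or $\sigma_t\ge2hk^{1-1/p}$ on all these rounds.
Assume also that one of the following holds:
\[
\text{(D)}\quad 2(m-1)h\le XC_n,\qquad\qquad\text{(S)}\quad m\le d\ \text{ and }\ mh\le XB .
\]
We claim that $R_n^*\ge kmh^2/2$.

Draw independent uniform signs $s_1,\dots,s_m$, and let $(\mathbf e_i)$ be the standard basis of
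$\R^d$. Under (D), use $x_t=X\mathbf e_1$ and $\theta_t=s_ih\mathbf e_1/X$ in group $i$, changing
$\theta_t$ only when one of the groups $2,\dots,m$ starts. Under (S), use $x_t=X\mathbf e_i$ in group
$i$ and the constant parameter $\sum_is_ih\mathbf e_i/X$. Outside the groups, let $x_t=0$ and $y_t=0$.
In both cases \eqref{eq:ass} holds, and $\mu_t=s_ih$ in group $i$.

In group $i$ let $y_t=s_ihkb_t$, with independent $b_t\sim\mathrm{Bernoulli}(1/k)$. For fixed signs the
noise is centered. It vanishes if $k=1$, and its $L^p$ norm is at most
$h(k^{1-1/p}+1)\le2hk^{1-1/p}$. Before the $j$-th round of a group, all outputs of that group are zero
with probability $(1-1/k)^{j-1}$. On this event $s_i$ is still uniform given the observations, so the
conditional mean squared error is at least $h^2$. Each group therefore contributes at least
$kh^2(1-(1-1/k)^k)\ge kh^2/2$. This holds on average over the signs, and hence for some fixed signs.

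For $p=2$ we can instead use $\mathcal N(0,\sigma_t^2)$ noise in all rounds. Fix the other signs and
consider the laws of the past under $s_i=\pm1$, in any round of group $i$. They coincide if $k=1$.
Otherwise their Kullback--Leibler divergence is at most $k\cdot2h^2/(4h^2k)=1/2$, so by Pinsker's
inequality their total variation distance is at most $1/2$. Since $(a-h)^2+(a+h)^2\ge2h^2$ for all $a$,
each round contributes at least $h^2/2$. The claim holds again.

\emph{Step 2: the noise-free term.} Take $k=1$, $h=M$ and $m=\min\{n,1+\lfloor C_n/(2B)\rfloor\}$. Then
(D) holds. Since $1+\lfloor C_n/(2B)\rfloor\ge(B+C_n)/(3B)$,
\[
R_n^*\ge\tfrac16\min\{nM^2,MX(B+C_n)\}.
\]

\emph{Step 3: the noise terms.} Suppose that $\sigma_t\ge\sigma>0$ on $n'$ rounds. Define $\varepsilon$
and $q_\Gamma$ as in \eqref{eq:eps}, with $n'$ in place of $n$. For $q>0$ set
\[
m=\min\{n',\lceil q\rceil\},\qquad k=\lfloor n'/m\rfloor,\qquad h=\min\{M,\varepsilon(q)/2\}.
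\]
If $k\ge2$, then $m\ge q$, and so $2hk^{1-1/p}\le\sigma$. Also $km\ge n'/2$. Whenever (D) or (S) holds,
Step 1 gives
\begin{equation}\label{eq:low}
R_n^*\ge\tfrac1{16}\min\{n'M^2,\ n'\varepsilon(q)^2\}.
\end{equation}
For $C_n>0$ and $q=q_{XC_n}$, condition (D) holds because $2(m-1)h\le q\,\varepsilon(q)=XC_n$. For
$q=\min\{d,q_{XB}\}$, condition (S) holds. Indeed $m\le d$, and either $m=1$ and $h\le XB$, or $m\le2q$
and $mh\le q\,\varepsilon(q)\le XB$.

For a constant noise level take $n'=n$. By \eqref{eq:eps}, these two choices of $q$ and Step 2 give the
three summands of $\mathcal R$, each truncated at $nM^2$. (If $\sigma=0$, Step 2 alone suffices.) Hence
$R_n^*\ge c'\mathcal R$.

For a general sequence, sort it as $\sigma_{(1)}\ge\dots\ge\sigma_{(n)}$. Let $n'$ maximize
$i\,\sigma_{(i)}^{2p}$ over $i$, and put $\sigma=\sigma_{(n')}$. Then
\[
\sum_t\sigma_t^{2p}\le n'\sigma^{2p}\sum_{i\le n}\frac1i\le2Ln'\sigma^{2p}.
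\]
It follows that $n'\ge n_\sigma/(2L)$ and, by \eqref{eq:eps}, that
$n'\varepsilon(q_{XC_n})^2\ge\Psi_p(XC_n)/(2L)$. Averaging \eqref{eq:low} with the bound of Step 2
completes the proof. \qed

\section{Non-Stationary Online Kernel Regression}

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
Let $\theta_t=(\sqrt{a_i}\,\langle f_t,\psi_i\rangle_\cH)_{i\le n}$. We have $\|x_t\|_2^2\le\kappa$. By
Cauchy--Schwarz, $\|\theta_t\|_1\le\sqrt\kappa B$ and
$\sum_t\|\theta_t-\theta_{t-1}\|_1\le\sqrt\kappa\,C_n$. Both $|x_t^\top\theta_t|$ and
$|\mu_t|=|f_t(z_t)|$ are at most $B(\sum_ia_i^2)^{1/2}\le\kappa B=M$. So \eqref{eq:ass} holds with
$\sqrt\kappa B$ and $\sqrt\kappa\,C_n$ in place of $B$ and $C_n$.

By monotonicity, $a_i\le\kappa/n$ for $i>n$. Hence
\[
(f_t(z_t)-x_t^\top\theta_t)^2\le B^2\sum_{i>n}a_i^2\le\frac{\kappa^2B^2}{n},
\]
and $\mathcal E_n\le\kappa^2B^2$. Apply \eqref{eq:a} and choose $\lambda$ as in the proof of
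\eqref{eq:main1}.
\end{proof}

\end{document}
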